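# The Price of Limited Replanning in Risk-Aware Multi-Robot Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a risk-averse planner loses by limiting the number of times it replans. A heterogeneous fleet must reach $N$ demand locations. Several vehicles may be sent to the same location, and arrival times are exponential with arbitrary rates. The cost is the Conditional-Value-at-Risk (CVaR), at risk level $\alpha$, of the time at which the last location is reached. We prove that the worst-case ratio between the best policy with $r$ plans and the best fully adaptive policy is

$$\Theta\Big(\min\{N,\;1+\ln(N/\alpha)\}^{1/r}\Big),$$

with constants independent of $N$, $r$, $\alpha$ and the fleet. The upper bound is attained by an efficient deterministic algorithm that replans at equally spaced times. The lower bound holds for all randomized, event-triggered policies. In particular, $\Theta(\min\{\log N,\log\log(N/\alpha)\})$ plans are necessary and sufficient for a constant-factor guarantee.

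**Index Terms:** conditional value at risk, redundant assignment, replanning, stochastic scheduling.

## I. Introduction

Many robot missions end only when their last task is done. Examples include:

- *Emergency delivery:* every site must receive supplies.
- *Search:* every missing object must be found.
- *Inspection:* every structure must be cleared.

When completion times are uncertain, it helps to send several robots to one task. It also helps to replan, because robots heading for a finished task can be used elsewhere. Suppose $N$ vehicles serve $N$ locations and every trip takes an exponential time of mean one. Sending one vehicle to each location takes about $\ln N$ time in expectation. Reassigning the fleet after every arrival takes expected time $1$, but needs $N$ plans, each computed and communicated to the team.

Zhou and Tokekar [1, Problem 2] formulate this tension as a bicriteria problem: given a risk level, trade performance against the number of plans. They propose a triggering heuristic and leave open how to tune it. They also ask for risk-aware algorithms with guarantees for the *maximum* arrival time, an objective that is not submodular. We answer the two questions together for memoryless arrival times, by finding the worst-case trade-off up to absolute constants.

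**Related work.** Prorok [2] studied redundant assignment for the average waiting time. Malencia et al. [3] minimized the largest expected waiting time using an enlarged deployment. Both make a single assignment.

The closest work is on multiprocessor scheduling under uncertainty, a discrete-time problem introduced by Malewicz [4]. For independent jobs, Lin and Rajaraman [5] approximated the expected makespan within $O(\log N)$. Crutchfield et al. [6] obtained $O(\log N)$ with one oblivious schedule. With $R$ machines, they also obtained $O(\log\log\min\{N,R\})$ using a doubly logarithmic number of rounds, and they applied their method to exponential jobs on unrelated machines. Their analysis charges each round separately to a clairvoyant optimum, so it loses a factor equal to the number of rounds. It concerns only the mean. We borrow from [6] the description of arrivals by hidden thresholds and the idea of increasing the work on surviving jobs geometrically.

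Sagnol and Schmidt genannt Waldschmidt [7] proved tight doubly logarithmic bounds for restricted reassignment of non-preemptive jobs on identical machines. Trade-offs involving an $r$-th root are known for stochastic submodular cover [8], [9]. These results are also risk-neutral.

**Contributions.** Let $\Phi=\min\{N,1+\ln(N/\alpha)\}$.

- We give the Scaled Rehearsal Algorithm (SRA). With $r$ plans, its CVaR is within $O(\Phi^{1/r})$ of that of the best fully adaptive policy (Theorem 1). There is no additional factor of $r$.
- We prove a matching lower bound for all $N$, $r$ and $\alpha$, whatever triggering rule is used (Theorem 2).
- We deduce how the required number of plans grows with risk aversion (Corollary 2). For the mean, $O(\log\log N)$ plans already give a constant factor.

**Organization of the paper.** Section II collects background, and Section III states the problem. Section IV presents SRA and its guarantee. Section V gives the lower bound, and Section VI discusses the scope of the results. Proofs are in the appendix.

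## II. Background and Preliminaries

We write $(z)_+=\max\{z,0\}$. For a risk level $\alpha\in(0,1]$ and $n\ge1$, let

$$L_n=1+\ln(n/\alpha),\qquad\text{so that}\qquad \Phi=\min\{N,L_N\}.$$

### A. Risk measures

For a random cost $M\ge0$, let $\mathrm{VaR}_\alpha(M)=\inf\{t:\Pr[M>t]\le\alpha\}$ and

$$\mathrm{CVaR}_\alpha(M)=\frac1\alpha\int_0^\alpha \mathrm{VaR}_\beta(M)\,d\beta=\min_{\tau}\Big\{\tau+\frac1\alpha\mathbb E(M-\tau)_+\Big\}.\tag{1}$$

CVaR is monotone under stochastic dominance, positively homogeneous and subadditive [10]. It lies between $\mathbb EM$ and $\mathbb EM/\alpha$. A unit exponential variable has CVaR equal to $L_1$. Substituting $(z)_+\le 2e^{z/2-1}$ in (1) and optimizing $\tau$ gives

$$\mathrm{CVaR}_\alpha(M)\le 2\ln\big(\mathbb E[e^{M/2}]/\alpha\big).\tag{2}$$

### B. Assignments and timetables

There are demands $i=1,\dots,N$ and vehicles $j=1,\dots,R$. Demand $i$ has a redundancy limit $\kappa_i\in\{1,\dots,R\}$. An *assignment* sends each vehicle to at most one demand, and at most $\kappa_i$ vehicles to demand $i$. A *timetable* specifies an assignment as a function of time.

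**Time sharing [11].** Suppose $z_{ij}\ge0$, $\sum_i z_{ij}\le D$ for all $j$, and $\sum_j z_{ij}\le\kappa_iD$ for all $i$. Then one can compute in polynomial time a timetable of length $D$ that assigns $j$ to $i$ for total time $z_{ij}$. The cited result has $\kappa_i=1$. The general case follows by splitting demand $i$ into $\kappa_i$ equal copies.

## III. Problem Formulation and Case Studies

### A. Problem Formulation

A demand is *open* until it is reached. While vehicle $j$ is assigned to an open demand $i$, it reaches that demand at a known rate $\lambda_{ij}\ge0$. Vehicles remain available throughout, and the rates do not change.

Equivalently, assigning $j$ to $i$ gives $i$ *effort* at rate $\lambda_{ij}$. Demand $i$ is reached at the first time $t_i$ when its total effort equals a hidden threshold $X_i$. The thresholds are independent unit exponentials. The cost is $M=\max_i t_i$.

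Let $\Lambda_i$ be the sum of the $\kappa_i$ largest rates of demand $i$. We assume $\Lambda=\min_i\Lambda_i>0$.

A *fully adaptive policy* chooses the assignment at each instant from the past, possibly at random. An *$r$-plan policy* issues a timetable at time $0$ and replaces it at most $r-1$ times. It may monitor arrivals continuously and replan at any stopping times. Between plans the timetable is followed, even if it serves a demand that has already been reached.

**Problem 1 (Risk-Aware Assignment with Limited Replanning).** *Given $\alpha$ and $r\ge1$, find an $r$-plan policy minimizing $\mathrm{CVaR}_\alpha(M)$.*

Our benchmark $\mathrm{OPT}_\alpha$ is the infimum of $\mathrm{CVaR}_\alpha(M)$ over all fully adaptive policies.

We use two standard properties of the model. First, given the history at a stopping time, the remaining thresholds of the open demands are independent unit exponentials. Second, fix a bounded set of times $I_i$ for each demand. Let $n$ count the demands with $t_i\in I_i$. Let $w$ be the sum over $i$ of the effort that $i$ receives during $I_i$ while open. The exponential supermartingale of a counting process [12] gives

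$$\mathbb E[2^ne^{-w}]\le1.\tag{3}$$

### B. Case Studies

*1) Redundant dispatch.* With $\kappa_i=R$, any number of vehicles may try to reach a location, and the first arrival serves it. This is a memoryless version of the online mobility-on-demand problem of [1], with reusable vehicles.

*2) Inspection by a heterogeneous team.* With $\kappa_i=1$, site $i$ needs an unknown amount $X_i$ of work, and robot $j$ performs it at speed $\lambda_{ij}$. This is preemptive scheduling of exponential jobs on unrelated machines.

## IV. Algorithm and Analysis

The aim is to multiply the effort given to a surviving demand by about $\Phi^{1/r}$ in each plan. Enforcing this for all demands in every plan is too expensive, because different demands have their bottlenecks at different times. SRA lets the multiplier vary and controls its geometric mean. It chooses the multipliers by simulating a queue, which we call a *rehearsal*.

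### A. Scaled Rehearsal Algorithm

SRA has four parts. Throughout, $\sigma=1000$.

*a) Programs (line 1).* Let $K$ be the least nonnegative integer with $2^K\ge\log_2N$. For $k=0,\dots,K$, put $a_k=2^{1-2^k}$. Let $T^\star$ be the minimum of $T$ over nonnegative variables satisfying

$$
\begin{aligned}
&\textstyle\sum_j\lambda_{ijk}^{\vphantom{1}}\,z_{ijk}\ge 2^k(1-\varepsilon_{ik})/6,\quad\text{where }\lambda_{ijk}=\lambda_{ij}, &&\forall i,k,\\
&\textstyle z_{ijk}\le d_{ik},\qquad \sum_{j'} z_{ij'k}\le\kappa_id_{ik} &&\forall i,j,k,\\
&\textstyle\sum_k d_{ik}\le T &&\forall i,\\
&\textstyle\sum_{i,k}a_kz_{ijk}\le T &&\forall j,\\
&\textstyle\sum_{i,k}a_k\varepsilon_{ik}\le2.
\end{aligned}\tag{4}
$$

Informally, $d_{ik}$ is the length of the period in which the probability that $i$ is open falls to about $a_k$. The variable $z_{ijk}$ is the time that vehicle $j$ gives to $i$ in that period if $i$ is open, and $\varepsilon_{ik}$ is a permitted deficit. As in Whittle's relaxation [13], vehicle capacity is enforced only in expectation.

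Take an optimal solution. Let $k_i$ be the first $k$ with $\varepsilon_{ik}>1/2$, or $K+1$ if there is none. The *program* of demand $i$ is the sequence of *stages* $v=(i,k)$ with $0\le k<k_i$. Stage $v$ has a duration and a request to each vehicle:

$$\Delta_v=12\sigma(d_{ik}+2^{-k}T^\star),\qquad x_{vj}=\frac{z_{ijk}}{d_{ik}+2^{-k}T^\star}.$$

By (4), $\Delta_v\sum_j\lambda_{ij}x_{vj}\ge\sigma2^k$. We scale the requests of $v$ down so that equality holds. If $T^\star=0$, there are no stages.

If $N<L_N$, we instead make all programs empty. In both cases, set

$$H=36\sigma T^\star+\frac{64L_1}{\Lambda},\qquad \delta=\frac Hr,\qquad \mu(t)=\frac{4\Phi^{1/r}}{(1+t/\delta)^2},\qquad D=20\Phi^{1/r}\delta .$$

Each demand has a *load* $p_i$, initially $p_0=L_N/\Phi$. It also has a *clock*, which marks its position in its program and is kept from one rehearsal to the next.

*b) Rehearsal (line 3).* All open demands join a simulated queue at virtual time $0$. While a demand is in the queue, its clock runs at unit speed and it requests $x_{vj}$ from each vehicle $j$, where $v$ is its current stage.

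Each vehicle has capacity $4$. It grants requests in decreasing order of $\lambda_{ij}$, breaking ties by index, until its capacity is used. The last grant may be partial. With grants $y_{ij}$, demand $i$ collects virtual effort at rate $\sum_j\lambda_{ij}y_{ij}$. It leaves when it has collected $p_i$ or its program has ended. Let $\phi_i'$ be its departure time and $e_i$ the uncollected part of its load.

A separate virtual copy of the fleet supplies the amounts $e_i$ one after another, also starting at virtual time $0$. It uses the $\kappa_i$ fastest vehicles for demand $i$. Put

$$\phi_i=\phi_i'+\mathbf 1\{e_i>0\}\,\frac1\Lambda\sum_{i'}e_{i'}.$$

All virtual service to $i$ takes place during $[0,\phi_i]$. Let $\hat z_{ij}$ be the total amount of vehicle $j$'s time used by $i$, counting both copies.

*c) Scaling (lines 4–5).* Time sharing turns the amounts $\mu(\phi_i)\hat z_{ij}$ into a real timetable of length $D$, called a *block*. The block gives demand $i$ effort $\mu(\phi_i)p_i$, and this becomes its new load.

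*d) Last plan (line 7).* A demand is *overdue* if its program is empty or its clock has reached the end of its program. The last plan repeats a cycle of length $2D$. The first half of the cycle is the $r$-th block. The second half is divided equally among the overdue demands that are open when the plan is issued, each served by its $\kappa_i$ fastest vehicles.

> **Algorithm 1: Scaled Rehearsal Algorithm (SRA)**
>
> 1. Compute the programs. Set all clocks to $0$ and all loads to $p_0$.
> 2. **For** $s=1,\dots,r$, at time $(s-1)D$, perform lines 3–7.
> 3. Rehearse the loads of the open demands, obtaining $\phi_i$ and $\hat z_{ij}$.
> 4. Build a block from the amounts $\mu(\phi_i)\hat z_{ij}$.
> 5. Set $p_i\leftarrow\mu(\phi_i)p_i$ for every open demand.
> 6. **If** $s<r$, issue the block.
> 7. **Else** issue the repeating cycle.

### B. Performance Analysis of SRA

**Theorem 1.** *For every instance, every $\alpha\in(0,1]$ and every $r\ge1$, SRA is an $r$-plan policy with*

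$$\mathrm{CVaR}_\alpha(M)\le122\,\Phi^{1/r}H\le10^7\,\Phi^{1/r}\,\mathrm{OPT}_\alpha .$$

*It solves one linear program of polynomial size and uses polynomially many arithmetic operations per plan.*

The proof rests on four lemmas. The first shows that $H=O(\mathrm{OPT}_\alpha)$.

**Lemma 1.** *If some policy has $\Pr[M\le T]\ge1/2$, then $T^\star\le T$. Moreover, $\mathrm{OPT}_\alpha\ge\max\{T^\star/2,\;L_1/\Lambda\}$.*

The second records what we need from the programs. For a stage $v=(i,k)$, let $b_v=2^{1-k-2^k}$.

**Lemma 2.** *Every program has total duration at most $36\sigma T^\star$. The requests satisfy $x_{vj}\le1$, $\sum_jx_{vj}\le\kappa_i$ and $\sum_vb_vx_{vj}\le1$. Also, $\sum_i2^{-2^{k_i}}\le3$.*

Call a demand *on schedule* if it is open at the $r$-th plan and its values $\phi_i$, summed over all $r$ rehearsals, total at most $H$.

**Lemma 3.** *Every block is feasible. The $r$-th block gives effort at least $L_N$ to every demand that is on schedule.*

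The main step is to show that few demands become overdue. Let $\mathcal O$ be the set of overdue demands after the last rehearsal, whether open or not, and put

$$Z=\sum_{i\in\mathcal O}(p_0+X_i).$$

**Lemma 4.** $\mathbb E[e^{Z/8}]\le e^{3L_1}$.

The difficulty is that congestion feeds on itself. A blocked demand moves to a later stage and may block others there, so the demands in a given stage are not independent. We show that a set of stages can run to completion in only two ways. Either a small set of demands has unusually large thresholds, or a strictly larger set of stages also runs to completion. This permits a downward induction on sets of stages.

The guarantee also holds for the minimum arrival utility $1/M$ proposed in [1].

**Corollary 1.** *For $\alpha\le1/2$, the lower-tail CVaR of $1/M$ under SRA is at least $10^{-7}\Phi^{-1/r}$ times its value under any fully adaptive policy.*

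## V. Limits of Triggered Replanning

SRA fixes its replanning times in advance. No triggering rule improves its worst-case guarantee by more than a constant.

**Theorem 2.** *For every $N$ and $\alpha$, there is an instance with at most $N$ demands on which, for every $r\ge1$, every $r$-plan policy has*

$$\mathrm{CVaR}_\alpha(M)\ge\frac{\Phi^{1/r}}{1200}\,\mathrm{OPT}_\alpha .$$

The instance consists of separate groups of about $\Phi$ demands. An unlucky group shrinks by only a factor of about $\Phi^{1/r}$ per plan. Such a group determines the cost when there are many groups, or when $\alpha$ is small enough for rare events to matter.

Theorems 1 and 2 together give the trade-off.

**Corollary 2.** *Over instances with at most $N$ demands, the worst-case ratio between the optimum of Problem 1 and $\mathrm{OPT}_\alpha$ is $\Theta(\Phi^{1/r})$. A constant factor is achieved with $1+\lceil\log_2\Phi\rceil$ plans. Guaranteeing a factor $\rho\ge1$ requires at least $\ln\Phi/\ln(1200\rho)$ plans.*

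## VI. Conclusion and Discussion

We determined the worst-case trade-off between the number of plans and the CVaR of the last arrival time. Until $\Phi$ saturates at $N$, the problem size and the risk level enter only through $N/\alpha$. Guarding against an event of probability $\alpha$ thus calls for as much replanning as serving $1/\alpha$ times as many demands.

The results assume memoryless arrivals, reusable vehicles, and rates that do not depend on past motion. They do not cover the street-network model of [1] or the general discrete-time model of [4]–[6]. The constants are large and have not been optimized. Theorem 2 is a worst-case statement, so triggers may still help on particular instances.

## Appendix: Proofs

### Proof of Lemma 1

Let $Q$ be the law of the policy conditioned on $M\le T$. Arrival rates are bounded, so $Q(t_i>t)$ is continuous in $t$. It decreases from $1$ at $t=0$ to $0$ at $t=T$.

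For each $i$, choose consecutive intervals $I_{i1},I_{i2},\dots\subseteq[0,T]$, starting at $0$, such that this function falls from $2^{1-l}$ to $2^{-l}$ across $I_{il}$. Then $Q(t_i\in I_{il})=2^{-l}$. We use only $l\le2^K$.

Let $m_{ijl}$ be the $Q$-expected time in $I_{il}$ during which $i$ is open and $j$ is assigned to it. Then

$$m_{ijl}\le2^{1-l}|I_{il}|,\qquad \sum_jm_{ijl}\le\kappa_i2^{1-l}|I_{il}|,\qquad \sum_{i,l}m_{ijl}\le T.\tag{5}$$

Apply (3) to the intervals indexed by any fixed set $\mathcal D$ of pairs $(i,l)$. Conditioning costs a factor of at most $2$, so $\mathbb E_Q[2^ne^{-w}]\le2$. Jensen's inequality gives

$$\sum_{(i,l)\in\mathcal D}\Big(2^{-l}\ln2-\sum_j\lambda_{ij}m_{ijl}\Big)\le\ln2 .$$

Put $\zeta_{ijl}=2^{l-1}m_{ijl}$ and $\xi_{il}=\big(1-\frac2{\ln2}\sum_j\lambda_{ij}\zeta_{ijl}\big)_+$. Taking $\mathcal D=\{(i,l):\xi_{il}>0\}$ and using $(\ln2)/2>1/3$, we obtain

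$$\sum_{i,l}2^{-l}\xi_{il}\le1,\qquad \sum_j\lambda_{ij}\zeta_{ijl}\ge\frac{1-\xi_{il}}3.\tag{6}$$

Let $\mathcal L_k$ be the set of integers in $(2^{k-1},2^k]$. It has at least $2^k/2$ elements, and $a_k\le2^{1-l}$ for each of them. Define

$$d_{ik}=\sum_{l\in\mathcal L_k}|I_{il}|,\qquad z_{ijk}=\sum_{l\in\mathcal L_k}\zeta_{ijl},\qquad \varepsilon_{ik}=\frac1{|\mathcal L_k|}\sum_{l\in\mathcal L_k}\xi_{il}.$$

The first and last lines of (4) follow from (6). The second and fourth follow from (5). The third holds because the intervals of each demand are disjoint. Hence $T^\star\le T$.

Markov's inequality now gives $T^\star\le2\,\mathbb EM\le2\,\mathrm{CVaR}_\alpha(M)$ for every policy. Finally, $M\ge X_i/\Lambda$ for a demand with $\Lambda_i=\Lambda$, so $\mathrm{CVaR}_\alpha(M)\ge L_1/\Lambda$. ∎

### Proof of Lemma 2

A program lasts at most $12\sigma(T^\star+2T^\star)$. The first two bounds on the requests follow from the second line of (4). Since $b_vx_{vj}\le a_kz_{ijk}/T^\star$, the third follows from the fourth line.

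If $k_i\le K$, then $2^{-2^{k_i}}=a_{k_i}/2\le a_{k_i}\varepsilon_{ik_i}$, and these terms sum to at most $2$. Each remaining term is at most $1/N$. ∎

### Proof of Lemma 3

At any virtual time, a vehicle and its copy are used with total intensity at most $5$, and demand $i$ uses total intensity at most $2\kappa_i$. Service to $i$ occurs only at times $t\le\phi_i$, where $\mu(\phi_i)\le\mu(t)$. Since $\int_0^\infty\mu(t)\,dt=D/5$,

$$\sum_i\mu(\phi_i)\hat z_{ij}\le D,\qquad \sum_j\mu(\phi_i)\hat z_{ij}\le\kappa_iD.$$

Time sharing therefore applies.

Suppose a demand has values $\phi^{(1)},\dots,\phi^{(r)}$ with sum at most $H=r\delta$. The AM–GM inequality gives $\prod_s(1+\phi^{(s)}/\delta)\le2^r$. Its effort in the last block is

$$p_0\prod_{s=1}^r\mu(\phi^{(s)})\ge p_0\,\frac{4^r\Phi}{4^r}=L_N.\qquad ∎$$

### Proof of Lemma 4

Every load that a demand brings to a rehearsal, except the first, is effort that it has received without being reached. Hence

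$$\text{the loads rehearsed by demand }i\text{ sum to at most }p_0+X_i.\tag{7}$$

Suppose first that $N<L_N$. Then $Z=L_N+\sum_iX_i$. Since $\ln N\le N/2\le L_N/2$, we have $L_N\le2L_1$. Thus

$$\mathbb Ee^{Z/8}=e^{L_N/8}(8/7)^N\le e^{L_N/2}\le e^{L_1}.$$

From now on assume $N\ge L_N$, so that $p_0=1$.

**Definitions.** A stage $v$ is *exhausted* if the clock of its demand runs through its whole duration during the $r$ rehearsals. It is *entered* if it is the first stage of its program or its predecessor $v^-$ is exhausted.

For $v=(i,k)$, write $\lambda_{vj}=\lambda_{ij}$ and

$$w_{vj}=\Delta_v\lambda_{vj}x_{vj},\qquad \omega_v=2^k,\qquad W_v=\sum_jw_{vj}=\sigma\omega_v .$$

Note that $e^{-2\omega_v}\le b_v\le1$, and that $b_v=1$ when $k=0$. For a set $\mathcal F$ of stages, let $W(\mathcal F)$ and $\omega(\mathcal F)$ be the corresponding sums. Define the overlap of $v$ with $\mathcal F$ by

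$$c(v,\mathcal F)=\sum_jx_{vj}\sum_{v'\in\mathcal F}w_{v'j}.$$

Lemma 2 gives

$$\sum_vb_v\,c(v,\mathcal F)\le W(\mathcal F).\tag{8}$$

The following three notions are deterministic.

- A stage $v$ is *$\mathcal F$-heavy* if $v\in\mathcal F$ or $c(v,\mathcal F)>W_v/4$. Otherwise it is *$\mathcal F$-light*. A heavy stage stays heavy when $\mathcal F$ grows.
- The set $\mathcal F$ is *separated* if it has an ordering in which each stage is light with respect to the set of earlier stages.
- The set $\mathcal C(\mathcal F)$ consists of the stages $v$ such that all earlier stages of the same program are $\mathcal F$-light.

Let $\mathcal H(\mathcal F)$ be the random set of entered, $\mathcal F$-heavy stages in $\mathcal C(\mathcal F)$. It contains exactly one stage of each demand that enters an $\mathcal F$-heavy stage.

For a set $\mathcal G$ of demands, or of stages of distinct demands, let $Y(\mathcal G)$ be the sum of $1+X_i$ over those demands. Then $Y(\mathcal H(\mathcal F))$ is nondecreasing in $\mathcal F$. Finally, put

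$$U(\mathcal F)=\sum_{v=(i,k)\in\mathcal C(\mathcal F),\ k\ge1}c(v,\mathcal F)\,\mathbf 1\{v^-\text{ is exhausted}\}.$$

**Claim 1.** *Suppose $\mathcal F$ is separated, all its stages are exhausted, and $U(\mathcal F)\le W(\mathcal F)$. Then $\mathcal H=\mathcal H(\mathcal F)$ satisfies*

$$\omega(\mathcal H)\le9\,\omega(\mathcal F),\qquad Y(\mathcal H)\ge W(\mathcal F)/5.$$

*Proof.* Write $W=W(\mathcal F)$. By (8), the stages with $k=0$ have total overlap at most $W$. Therefore

$$\sum_{v\in\mathcal C(\mathcal F)\text{ entered}}c(v,\mathcal F)\le2W.\tag{9}$$

Every $v\in\mathcal H\setminus\mathcal F$ has $W_v<4c(v,\mathcal F)$. So $W(\mathcal H)\le W+8W$, which is the first assertion.

Place the queues of all rehearsals one after another on a single virtual time axis. Let $\mathcal F_t$ be the set of stages in $\mathcal F$ that are running at time $t$. Let $\theta_j(t)$ be the largest rate of a request that vehicle $j$ does not fully grant, or $0$ if there is none. Put

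$$u_j(t)=\sum_{v\in\mathcal F_t}\lambda_{vj}x_{vj},\qquad \beta_j(t)=\sum_{v\in\mathcal F_t:\ \lambda_{vj}\le\theta_j(t)}\lambda_{vj}x_{vj}.$$

Each $v\in\mathcal F$ runs for exactly $\Delta_v$, so $\int u_j=\sum_{v\in\mathcal F}w_{vj}$. Since $\beta_j\le u_j$,

$$W\le\sum_j\int(u_j-\beta_j)+\sum_j\int(\beta_j-\theta_j)_++\sum_j\int\min\{\theta_j,u_j\}.\tag{10}$$

We bound the three terms in turn.

*First term.* Requests with rate above $\theta_j$ are fully granted. So this term is at most the virtual effort collected by demands that have a stage in $\mathcal F$. All these demands are represented in $\mathcal H$. By (7), the term is at most $Y(\mathcal H)$.

*Second term.* Let $P\ge0$, $0\le x\le1$ and $0\le\lambda\le\theta$. Then

$$(P+\lambda x-\theta)_+-(P-\theta)_+\le xP.$$

Indeed, if $P\ge\theta$, the left side is $\lambda x\le xP$. If $P<\theta$, it is at most $(P-(1-x)\theta)_+\le xP$.

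Add the terms of $\beta_j(t)$ in the order $\prec$ that makes $\mathcal F$ separated. This gives

$$(\beta_j(t)-\theta_j(t))_+\le\sum_{v'\prec v\text{ in }\mathcal F_t}x_{vj}\lambda_{v'j}x_{v'j}.$$

The stages $v'$ and $v$ run together for time at most $\Delta_{v'}$. Hence the second term is at most

$$\sum_{v\in\mathcal F}c\big(v,\{v'\in\mathcal F:v'\prec v\}\big)\le W/4.$$

*Third term.* If $\theta_j(t)>0$, vehicle $j$ gives its full capacity to requests of rate at least $\theta_j(t)$. Thus, at all times,

$$4\min\{\theta_j,u_j\}\le\sum_iy_{ij}\min\{\lambda_{ij},u_j\}.$$

Sum over $j$ and integrate. For demands represented in $\mathcal H$, bound the minimum on the right by $\lambda_{ij}$. By (7), they contribute at most $Y(\mathcal H)$.

For any other demand, all entered stages are light and so lie in $\mathcal C(\mathcal F)$. Such a stage $v$ contributes at most $\sum_jx_{vj}\int u_j=c(v,\mathcal F)$. By (9), the third term is at most $(Y(\mathcal H)+2W)/4$.

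Substituting in (10) gives $W\le\frac54Y(\mathcal H)+\frac34W$, which is the second assertion. ∎

**Claim 2.** *For every nonempty separated set $\mathcal F$,*

$$\Psi(\mathcal F):=\mathbb E\Big[\mathbf 1\{\text{all stages of }\mathcal F\text{ are exhausted}\}\,e^{Y(\mathcal H(\mathcal F))/4}\Big]\le e^{-6\omega(\mathcal F)}.$$

*Proof.* There are finitely many stages, so we may assume the claim for all larger separated sets. Write $\omega=\omega(\mathcal F)\ge1$ and $W=\sigma\omega$. We split the expectation into two parts.

*The part with $U(\mathcal F)\le W$.* By Claim 1, $\mathcal H(\mathcal F)$ is a set $\mathcal G$ of $\mathcal F$-heavy stages of distinct demands with $\omega(\mathcal G)\le9\omega$. The same claim gives $Y(\mathcal G)\ge200\omega$, and hence $e^{Y(\mathcal G)/4}\le e^{Y(\mathcal G)/2-50\omega}$.

For each fixed such $\mathcal G$, independence of the thresholds gives

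$$\mathbb Ee^{Y(\mathcal G)/2}=(2\sqrt e)^{|\mathcal G|}\le e^{2\omega(\mathcal G)}\le e^{36\omega-2\omega(\mathcal G)}\le e^{36\omega}\prod_{v\in\mathcal G}b_v .$$

By (8) and $W_v\ge\sigma$,

$$\sum_{v\ \mathcal F\text{-heavy}}b_v\le|\mathcal F|+\frac4\sigma\sum_vb_v\,c(v,\mathcal F)\le5\omega .$$

Summing over $\mathcal G$, this part is at most

$$e^{-14\omega}\prod_{v\ \mathcal F\text{-heavy}}(1+b_v)\le e^{-9\omega}.$$

*The part with $U(\mathcal F)>W$.* Bound the indicator of this event by $U(\mathcal F)/W$. For each $v$ in the sum defining $U(\mathcal F)$, the stage $v^-$ is $\mathcal F$-light. So $\mathcal F\cup\{v^-\}$ is a larger separated set, with $\omega(\mathcal F\cup\{v^-\})=\omega+\omega_v/2$.

By the monotonicity of $Y(\mathcal H(\cdot))$ and the induction hypothesis, this part is at most

$$\sum_v\frac{c(v,\mathcal F)}W\,\Psi(\mathcal F\cup\{v^-\})\le e^{-6\omega}\sum_v\frac{c(v,\mathcal F)}W\,e^{-3\omega_v}\le e^{-6\omega-2}.$$

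The last step uses (8) and $e^{-3\omega_v}\le e^{-2}b_v$, which holds because $\omega_v\ge2$.

The two parts sum to at most $(e^{-3}+e^{-2})e^{-6\omega}<e^{-6\omega}$. ∎

**Completing the proof of Lemma 4.** Let $\mathcal O_0$ be the set of demands with empty programs. Scan the exhausted final stages of the other programs in a fixed order. Add each to an initially empty set $\mathcal F$ if it is light with respect to the current set.

The resulting $\mathcal F$ is separated, and every exhausted final stage is $\mathcal F$-heavy. Hence $Y(\mathcal O\setminus\mathcal O_0)\le Y(\mathcal H(\mathcal F))$. Sum Claim 2 over all nonempty separated sets of final stages, and add $1$ for the case $\mathcal F=\emptyset$. This gives

$$\mathbb Ee^{Y(\mathcal O\setminus\mathcal O_0)/4}\le\prod_{i:\,k_i\ge1}\big(1+e^{-3\cdot2^{k_i}}\big)\le\exp\Big(e^{-4}\sum_i2^{-2^{k_i}}\Big)\le2 .$$

Lemma 2 also gives $|\mathcal O_0|\le6$, so $\mathbb Ee^{Y(\mathcal O_0)/4}\le(\frac43e^{1/4})^6\le2^6$. Since $Z=Y(\mathcal O)$, the Cauchy–Schwarz inequality yields

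$$\mathbb Ee^{Z/8}\le2^{7/2}\le e^{3L_1}.\qquad ∎$$

### Proof of Theorem 1

**Approximation bound.** Consider a demand that is open at the last plan. Its departure times $\phi_i'$ sum to at most the length of its program, which is at most $36\sigma T^\star$. Only overdue demands have positive remainders $e_i$. By (7), the remainders of all demands in all rehearsals sum to at most $Z$. The demand is therefore on schedule unless it is overdue and $Z>64L_1$.

Let $J$ be the number of cycles needed to reach all demands that are on schedule. This set of demands is determined when the last plan is issued. By Lemma 3 and memorylessness, for every integer $m\ge1$,

$$\Pr[J>m]\le Ne^{-mL_N}\le\alpha e^{-m}.$$

Thus $\mathbb E(J-1)_+\le\alpha$, and (1) gives $\mathrm{CVaR}_\alpha(J)\le2$.

An open overdue demand receives effort at least $D\Lambda/|\mathcal O|$ per cycle. Both its threshold and $|\mathcal O|$ are at most $Z$, so it is reached within $\lceil Z^2/(D\Lambda)\rceil$ cycles. Consequently,

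$$M\le(r+1)D+2DJ+\frac{2Z^2}\Lambda\,\mathbf 1\{Z>64L_1\}.$$

For $z\ge0$ we have $z^2\le139e^{z/16}$ and $\mathbf 1\{z>64L_1\}\le e^{z/16-4L_1}$. By Lemma 4,

$$\mathbb E\big[Z^2\,\mathbf 1\{Z>64L_1\}\big]\le139e^{-L_1}\le52\alpha .$$

Subadditivity of CVaR and the bound $\mathrm{CVaR}_\alpha(\cdot)\le\mathbb E[\cdot]/\alpha$ give

$$\mathrm{CVaR}_\alpha(M)\le(r+5)D+\frac{104}\Lambda\le122\,\Phi^{1/r}H .$$

Lemma 1 gives $H\le72064\,\mathrm{OPT}_\alpha$, which proves the bound.

**Computational time.** The linear program (4) has $O(NR(K+1))$ variables and constraints, and each $a_k$ has $O(1+\log N)$ bits. In a rehearsal, grants change only when a demand changes stage or leaves. There are at most $N(K+2)$ such events. Each plan needs one rehearsal and one time-sharing computation. ∎

### Proof of Corollary 1

The lower-tail CVaR of $1/M$ equals $\frac1\alpha\int_0^\alpha d\beta/\mathrm{VaR}_\beta(M)$. It is at most $1/\mathrm{VaR}_\alpha(M)$. By Jensen's inequality, it is at least $1/\mathrm{CVaR}_\alpha(M)$.

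For $\alpha\le1/2$, every policy has $\mathrm{VaR}_\alpha(M)\ge T^\star$ by Lemma 1. It also has $\mathrm{VaR}_\alpha(M)\ge\ln(1/\alpha)/\Lambda\ge L_1/(3\Lambda)$. Its value is therefore at most $36192/H$. By Theorem 1, SRA achieves at least $1/(122\,\Phi^{1/r}H)$. ∎

### Proof of Theorem 2

**The instance.** Let $n=\lfloor\Phi\rfloor$ and $G=\lfloor N/n\rfloor$. Form $G$ groups of $n$ demands. Each group has one vehicle, with rate $1$ on that group and rate $0$ elsewhere. Since $G\ge N/(2n)$,

$$L_G\ge L_N-\ln(2n)\ge n-\ln(2n)\ge n/4 .$$

A fully adaptive policy can finish each group in the sum of its thresholds. This gives $\mathbb Ee^{M/2}\le G2^n$. By (2),

$$\mathrm{OPT}_\alpha\le2L_G+2n\ln2\le8L_G.\tag{11}$$

Put $\eta=18n^{-1/r}$. If $\eta>1$, then $\Phi^{1/r}<36$ and the theorem is trivial. Assume $\eta\le1$. We show that every $r$-plan policy satisfies

$$\Pr[M>t]\ge1-(1-e^{-2\eta t})^G\qquad\text{for all }t>0.\tag{12}$$

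**One plan.** Fix $t$ and let $h=t/r$. Late or unused plans can be moved to time $t$ without changing the event $M>t$. So assume that plans are issued at stopping times $0=\nu_1\le\dots\le\nu_r\le\nu_{r+1}=t$.

Let $\ell_s$ be the least integer $\ell\ge0$ with $\nu_{s+1}-\nu_s\le2^\ell h$. Then $2^{\ell_s}\le1+2(\nu_{s+1}-\nu_s)/h$, and AM–GM gives

$$\prod_{s=1}^r4^{\ell_s}\le9^r.\tag{13}$$

Consider a group with $m$ open demands at time $\nu_s$. Call it *slow in plan $s$* if at least $\lfloor m\eta4^{-\ell_s}\rfloor$ of them are open at time $\nu_{s+1}$.

Condition on the history at $\nu_s$, including the new timetable. For each $\ell\ge0$, let $\mathcal A_\ell$ be the $\lfloor m\eta4^{-\ell}\rfloor$ open demands of the group to which this timetable gives the least effort in its first $2^\ell h$ time units. These efforts total at most $\eta4^{-\ell}\cdot2^\ell h=\eta2^{-\ell}h$.

Suppose that, for every $\ell$, each demand in $\mathcal A_\ell$ has a remaining threshold larger than the corresponding effort. Then the group is slow, whenever the next plan is issued. This event has probability at least

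$$\exp\Big(-\sum_{\ell\ge0}\eta2^{-\ell}h\Big)=e^{-2\eta h},$$

and these events are conditionally independent across groups.

**All plans.** Slowness in plan $s$ is determined by the history at $\nu_{s+1}$. By induction on $s$, the number of groups that are slow in all $r$ plans stochastically dominates a binomial variable with parameters $G$ and $e^{-2\eta t}$.

Take such a group, and let $m_s$ be its number of open demands at time $\nu_s$. Define

$$g_s=n\prod_{s'<s}\frac{\eta4^{-\ell_{s'}}}2 .$$

This sequence decreases, and (13) gives $g_{r+1}\ge n(\eta/18)^r=1$. We have $m_1=g_1$. If $m_s\ge g_s$, then $m_{s+1}\ge\lfloor2g_{s+1}\rfloor\ge g_{s+1}$. Hence $m_{r+1}\ge1$, so $M>t$. This proves (12).

**The risk bound.** By (12), $2\eta M$ stochastically dominates the maximum of $G$ independent unit exponentials. The CVaR of this maximum is at least its mean, which exceeds $\ln G$. It is also at least $L_1$. It is therefore at least $(\ln G+L_1)/2=L_G/2$. Using (11) and $n\ge\Phi/2$,

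$$\mathrm{CVaR}_\alpha(M)\ge\frac{L_G}{4\eta}=\frac{n^{1/r}L_G}{72}\ge\frac{n^{1/r}}{576}\,\mathrm{OPT}_\alpha\ge\frac{\Phi^{1/r}}{1200}\,\mathrm{OPT}_\alpha.\qquad ∎$$
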